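# Gaussian Process Posterior Sampling without Variance Starvation using Few Random Fourier Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Functions are commonly drawn from a Gaussian process posterior by pathwise conditioning, which corrects a random Fourier expansion (RFE) of the prior with the exact kriging update. If the expansion is too short, the samples have far less variance than the posterior. For Matérn kernels, existing guarantees against this variance starvation need a number of basis functions that is polynomial in the number $N$ of measurements. We determine how many are really needed. With smoothness $\nu$, dimension $d$ and noise-free measurements at random points, the standard frequency distribution needs at least order $N^{2\nu/d}$. A rescaled distribution reaches any relative accuracy with a number that does not depend on $N$. For arbitrary measurement points in $d\ge2$, there is a sharp threshold at $\nu=1$. If $\nu<1$, a logarithmic number is necessary and sufficient to retain a constant fraction of the variance. If $\nu\ge1$, every unbiased RFE that is chosen independently of the points needs order $N$ in the noise-free case, which is tight up to a logarithm.**

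## I. Introduction

Thompson sampling, entropy search and related methods for optimizing a costly function rely on random functions drawn from a Gaussian process posterior [1]. These functions are evaluated at many points that are not known in advance. They are therefore often represented by a random Fourier expansion (RFE) with $D$ basis functions [2]. When the weights of the RFE are conditioned on $N\gg D$ measurements, the variance of the samples can collapse. This is known as *variance starvation* [3].

Quadrature features prevent starvation for the squared exponential kernel, whose spectrum decays quickly [4]. For other kernels, leverage score methods give relative error guarantees once $D$ exceeds the effective dimension of the data [5]–[7]. For Matérn kernels and well-spread points, the effective dimension is a power of $N$. Without noise it equals $N$.

More recently, Wilson *et al.* [8], [9] proposed to use the RFE only for the prior and to condition it with the exact kernel, as in geostatistics [10]. This *pathwise conditioning* has become the usual remedy for starvation [11], [12]. Its known covariance bound is additive and of order $D^{-1/2}$, with a prefactor that grows with $N$ and with the norm of the inverse kernel matrix [8]. The regret analysis in [13] also uses polynomially many features for Matérn kernels. To our knowledge, it has remained open whether pathwise conditioning can preserve the posterior variance with a number of basis functions that is essentially independent of $N$.

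In this paper, we answer this question for Matérn kernels. The answer is negative for the standard frequency distribution. With a suitable distribution, it is positive for well-spread measurement points. For arbitrary points in $d\ge2$, it is positive exactly when the smoothness $\nu$ is less than one. Table I gives the orders of growth.

**TABLE I. Basis functions needed for noise-free measurements, up to constants**

| Setting | Necessary | Sufficient | Theorems |
|---|---|---|---|
| Random points, standard frequencies | $N^{2\nu/d}$ | – | 9 |
| Regular or random points, known spacing | $1$ | $1$ | 5, 6 |
| Regular points, unknown spacing $\ge1/W$ | $\log W$ | $\log W$ | 5, 10 |
| Any points, variance $\ge W^{-2\nu}$, $\nu<1$ | $\log W$ | $\log W$ | 7, 10 |
| Any points, separation $\ge N^{-2}$, $\nu\ge1$, $d\ge2$ | $N$ | $N\log N$ | 8, 11 |

In the fourth row, a constant fraction of the variance is guaranteed. The other upper bounds hold for any fixed relative accuracy.

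Several of our tools have a history. Logarithmically spread and importance-weighted frequencies are used to simulate unconditioned random fields [14], [15]. The kriging error is known to move to high frequencies under dense sampling, a fact closely tied to the screening effect [16]–[18]. We need a quantitative version for scattered and noisy data, and obtain it from a sampling inequality of the type in [19]. Bounding a conditional variance with a bump function goes back to Pitt [20]. Our hardest example combines nearly collinear points, which are known to complicate Sobolev extension [21], with the accumulation of many weak constraints familiar from homogenization [22].

Section II introduces the model and gives criteria for the presence and absence of starvation. Section III describes the sampler. Upper bounds on $D$ follow in Section IV and lower bounds in Section V. Section VI concludes, and the longer proofs are collected in the appendices.

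## II. Pathwise Conditioning with Random Fourier Expansions

Let $\nu>0$, $s=\nu+d/2$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. After normalizing the length scale, the Matérn kernel on $\mathbb R^d$ is

$$k(y)=\int e^{i\omega\cdot y}p(\omega)\,d\omega,\qquad p(\omega)=\frac{\Gamma(s)}{\Gamma(\nu)\pi^{d/2}}\langle\omega\rangle^{-2s}.$$

The function $p$ is a probability density function (p.d.f.). Its one-dimensional marginals are proportional to $\langle t\rangle^{-2\nu-1}$ for every $d$. The letters $c,C$ denote positive constants that may change between lines. They depend only on $\nu$ and $d$ unless stated otherwise, while $c_\nu,C_\nu$ depend only on $\nu$.

A zero-mean Gaussian process with kernel $k$ is measured at points $x_1,\dots,x_N$, called the *design*. The measurements $y_j$ contain independent Gaussian noise of variance $\tau^2\ge0$. Points may be repeated if $\tau>0$. Fix an evaluation point $x$, and for $v\in\mathbb R^N$ put

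$$r_v(\omega)=e^{i\omega\cdot x}-\sum_{j=1}^Nv_je^{i\omega\cdot x_j}.$$

The predictor $\sum_jv_jy_j$ has mean square error $\int|r_v|^2p+\tau^2|v|^2$. The minimizer $w$ is the vector of kriging weights, and the minimum $\sigma^2$ is the posterior variance at $x$. We assume $\sigma>0$ and write $r=r_w$.

**Definition 1.** An RFE with $D\ge1$ basis functions is a random function

$$g(y)=\sum_{m=1}^Dz_m\sqrt{2\lambda_m}\,\cos(\omega_m\cdot y+b_m).$$

The pairs $(\lambda_m,\omega_m)$, with $\lambda_m\ge0$, may have any joint distribution that does not depend on the design. The $z_m$ are standard normal and the $b_m$ are uniform on $[0,2\pi]$, independently of each other and of the pairs. The RFE is *unbiased* if $\mathbb E\sum_m\lambda_m1_S(\omega_m)=\int_Sp$ for every Borel set $S=-S$. It is *drawn from* a positive p.d.f. $q$ if the $\omega_m$ are independent with p.d.f. $q$ and $\lambda_m=p(\omega_m)/(Dq(\omega_m))$.

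An RFE drawn from any $q$ is unbiased. The standard choice is $q=p$. Unbiased RFEs also include orthogonal, stratified and randomized quasi-Monte Carlo frequencies.

With independent standard normal $\xi_j$, pathwise conditioning returns

$$F(x)=g(x)+\sum_{j=1}^Nw_j\big(y_j-g(x_j)-\tau\xi_j\big).\tag{1}$$

Given the data and the basis functions, $F(x)$ is normal with the exact posterior mean and with variance

$$V=\tau^2|w|^2+\sum_{m=1}^D2\lambda_m|r(\omega_m)|^2\cos^2\!\big(b_m+\arg r(\omega_m)\big).\tag{2}$$

For an unbiased RFE, $\mathbb EV=\sigma^2$. This mean can be carried by very rare frequencies, however. Starvation means that $V/\sigma^2$ is close to zero with probability close to one.

### A. Predictors and Test Functions

Let $H$ be the real Sobolev space $H^s(\mathbb R^d)$. For $u\in H$ with Fourier transform $\hat u(\omega)=\int u(y)e^{-i\omega\cdot y}dy$, define

$$\varphi_u=\frac{\overline{\hat u}}{(2\pi)^dp},\qquad\|u\|^2=\int|\varphi_u|^2p.$$

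Fourier inversion gives

$$\int r_v\overline{\varphi_u}\,p=u(x)-\sum_jv_ju(x_j).\tag{3}$$

We work in the space $G=L^2(p)\oplus\mathbb R^N$ with inner product $\operatorname{Re}\int\varphi\overline{\varphi'}p+z\cdot z'$. A *test function* is any $u\in H$ that, if $\tau=0$, vanishes on the design. Put

$$\mathbf e(v)=(r_v,\tau v),\qquad\mathbf t(u)=\big(\varphi_u,(u(x_j)/\tau)_j\big),\qquad\mathbf e=\mathbf e(w),$$

with the convention $0/0=0$. Thus $\|\mathbf e\|=\sigma$. The next statement is the classical duality of kriging.

**Theorem 1.** *For every $v\in\mathbb R^N$ and every test function $u$,*

$$\langle\mathbf e(v),\mathbf t(u)\rangle=u(x),\qquad\langle\mathbf e(v),\mathbf e\rangle=\sigma^2.$$

*In particular, $\sigma\ge|u(x)|/\|\mathbf t(u)\|$ and $\|\mathbf e(v)-\mathbf e\|^2=\|\mathbf e(v)\|^2-\sigma^2$. Moreover, $\mathbf e=\mathbf t(u_*)$ for $u_*=k(\cdot-x)-\sum_jw_jk(\cdot-x_j)$.*

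*Proof.* The first identity follows from (3). We have $\varphi_{u_*}=r$, and the normal equations for $w$ read $u_*(x_j)=\tau^2w_j$. Hence $\mathbf t(u_*)=\mathbf e$. It follows that $\langle\mathbf e(v),\mathbf e\rangle$ does not depend on $v$, and $v=w$ gives its value. ∎

Since $\langle\omega/h\rangle\le\langle\omega\rangle/h$ for $0<h\le1$, we have

$$\|u(\cdot/h)\|\le h^{-\nu}\|u\|.\tag{4}$$

We will often use the bump function $u_h(y)=(1-|y|^2/h^2)_+^s$. Appendix A shows that

$$\|u_h\|^2\le C_\nu d^{1+\nu}h^{-2\nu},\qquad0<h\le1.\tag{5}$$

### B. Criteria for Starvation

The p.d.f. that minimizes the variance of $V$ is proportional to $|r|^2p$. It depends on $x$ and on the whole design, and $r$ is hard to bound pointwise. It turns out to be enough to bound some other vector that is correlated with $\mathbf e$.

**Theorem 2.** *Let the RFE be drawn from $q$. Suppose that $(\varphi,z)\in G$ has norm at most one, that $\langle\mathbf e,(\varphi,z)\rangle\ge\alpha\sigma>0$, and that $|\varphi|^2p\le\beta q$. Then, for $0<\gamma\le1/2$,*

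$$\mathbb P\big(V<(1-\gamma)^3\alpha^2\sigma^2\big)\le\exp\Big(-\frac{D\gamma^4\alpha^4}{12\beta}\Big).$$

*Proof.* Let $\beta'=\beta/(\gamma\alpha)^2$ and $A=\{|r|^2p>\beta'\sigma^2q\}$. Then $\int_Aq\le1/\beta'$, so $\int_A|\varphi|^2p\le\gamma^2\alpha^2$. With $\mathbf e_0=(r1_{A^c},\tau w)$, the Cauchy–Schwarz inequality gives $\alpha\sigma\le\|\mathbf e_0\|+\gamma\alpha\sigma$. Therefore

$$\mu:=\|\mathbf e_0\|^2/\sigma^2\ge(1-\gamma)^2\alpha^2.$$

Drop from (2) the terms with $\omega_m\in A$. This gives $V/\sigma^2\ge\tau^2|w|^2/\sigma^2+D^{-1}\sum_mY_m$, where the right-hand side has mean $\mu$. The $Y_m$ are independent, identically distributed and nonnegative. Since $\mathbb E[4\cos^4b_m]=3/2$, we have $\mathbb EY_m^2\le\frac32\beta'\mu$.

Chernoff's method with $e^{-t}\le1-t+t^2/2$ for $t\ge0$ now yields

$$\mathbb P\big(V/\sigma^2<(1-\gamma)\mu\big)\le\exp\Big(-\frac{D\gamma^2\mu^2}{2\,\mathbb EY_1^2}\Big)\le\exp\Big(-\frac{D\gamma^2\mu}{3\beta'}\Big).$$

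Inserting $\beta'$ and the bound on $\mu$ proves the claim. ∎

In the other direction, starvation occurs when the RFE misses the frequencies that carry the kriging error.

**Theorem 3.** *Suppose that $S=-S$ and $\int_{S^c}|r|^2p\le\epsilon^2\sigma^2$. Then every unbiased RFE satisfies*

$$\mathbb P\big(V>\tau^2|w|^2+\epsilon\sigma^2\big)\le\epsilon+\mathbb P(\omega_m\in S\text{ for some }m).$$

*Proof.* The terms in (2) with $\omega_m\notin S$ have total mean at most $\epsilon^2\sigma^2$. Apply Markov's inequality. ∎

## III. Sampling Algorithm

We use two families of frequency distributions. If the spacing $\ell$ that the measurements resolve is roughly known, we take

$$p_\ell(\omega)=\ell^dp(\ell\omega).$$

Otherwise we choose a bandwidth $W\ge2$ and take

$$q_W(\omega)=Z^{-1}\min\{\langle\omega\rangle,W\}^{2\nu}\,p(\omega),$$

where $Z$ is the normalizing constant. This p.d.f. gives comparable mass to all octaves up to $W$. Under $p$, the p.d.f. of $\rho=|\omega|$ is

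$$\frac{2\Gamma(s)}{\Gamma(\nu)\Gamma(d/2)}\rho^{d-1}\langle\rho\rangle^{-2s}\le C_\nu d^\nu\langle\rho\rangle^{-2\nu-1}.$$

Consequently,

$$Z\le C_\nu d^\nu\log W,\qquad\int_{\langle\omega\rangle>t}p\le Ct^{-2\nu}.\tag{6}$$

The sampler is given in Algorithm 1, where $\mathbf K$ is the kernel matrix of the design.

> **Algorithm 1: Pathwise sampling with weighted frequencies**
>
> 1. Set $q=p_\ell$ if the spacing is known, and $q=q_W$ otherwise.
> 2. Draw an RFE $g$ from $q$, and draw $\xi_1,\dots,\xi_N$.
> 3. Solve $(\mathbf K+\tau^2\mathbf I)\mathbf a=(y_j-g(x_j)-\tau\xi_j)_j$.
> 4. Return $F=g+\sum_ja_jk(\cdot-x_j)$.

The output equals (1) at every $x$. Both p.d.f.s are radial, so a frequency is obtained from a uniform direction and one scalar random variable. The remaining cost is that of standard pathwise conditioning. Because $g$ is drawn after the design is fixed, the bounds below also apply to designs that were chosen adaptively.

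## IV. Choice of the Number of Basis Functions

### A. Well-Spread Measurements

We first consider designs that cover a small neighborhood of $x$. Nothing is assumed about the points outside this neighborhood.

**Definition 2.** Let $L\in\mathbb N$, $0<h\le1/L$ and $B\ge1$, and put $n_h=\max\{1,\tau^2h^{-2\nu}\}$. Divide $Q=x+[-Lh,Lh)^d$ into half-open cubic cells of side $h$. The design is *$(h,L,B)$-regular* at $x$ if:

1. every cell contains at least $n_h$ measurement points;
2. $Q$ contains at most $Bn_h$ measurement points;
3. in case $\tau<h^\nu$, the point $x$ and the measurement points in $Q$ have mutual distances at least $h/B$.

For such designs, the kriging error is concentrated at frequencies of order $1/h$.

**Theorem 4.** *For $0<\epsilon<1$ there are an integer $L_\epsilon\le C\epsilon^{-C}$ and a number $\delta\in[c\epsilon^C,1]$ with the following property. If the design is $(h,L_\epsilon,B)$-regular at $x$, then*

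$$\int_{\langle\omega\rangle\le\delta/h}|r|^2p\le\epsilon^2\sigma^2,$$

*and there is a unit vector $(\varphi,z)\in G$ such that*

$$\|(\varphi,z)-\mathbf e/\sigma\|\le\epsilon,\qquad\sup|\varphi|\le CB^{1+\nu}h^{-\nu}.$$

Appendix A contains the proof. Combining this with Theorem 2 gives our first upper bound.

**Theorem 5.** *Let $0<\epsilon\le1/4$, and let the design be $(h,L_\epsilon,B)$-regular at $x$. Then $\mathbb E|V/\sigma^2-1|\le16\epsilon$ in each of the following cases:*

1. *$q=p_\ell$ with $h/B\le\ell\le h$, and $D\ge C(B/\epsilon)^C$;*
2. *$q=q_W$ with $W\ge1/h$, and $D\ge C(B/\epsilon)^C\log W$.*

*Proof.* Take $(\varphi,z)$ from Theorem 4 and set $\varphi$ to zero where $\langle\omega\rangle\le\delta/h$. The inner product of the resulting vector with $\mathbf e/\sigma$ is at least $1-\epsilon^2/2-\epsilon\ge1-2\epsilon$. Where $\langle\omega\rangle>\delta/h$, we have

$$h^{-2\nu}p\le(1+\delta^{-2})^sp_h\le(1+\delta^{-2})^sB^dp_\ell,\qquad h^{-2\nu}p\le\delta^{-2\nu}Zq_W.$$

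Theorem 2 thus applies with $\alpha=1-2\epsilon$ and $\gamma=\epsilon$. In the first case $\beta\le C(B/\epsilon)^C$, and in the second case there is an extra factor $\log W$.

For the stated $D$, this gives $V\ge(1-7\epsilon)\sigma^2$ with probability at least $1-\epsilon$. Since $\mathbb EV=\sigma^2$,

$$\mathbb E|V/\sigma^2-1|=2\,\mathbb E(1-V/\sigma^2)_+\le16\epsilon.\qquad∎$$

For random designs, the relevant spacing is

$$h_N=\max\big\{N^{-1/d},\,(\tau^2/N)^{1/(2\nu+d)}\big\}.$$

**Theorem 6.** *Fix $\tau\ge0$ and $0<\epsilon\le1/4$. Let the $x_j$ be drawn independently from a p.d.f. that lies between two positive constants near $x$, and allow $C$ to depend on these constants. For all large $N$, we have $\mathbb E|V/\sigma^2-1|\le18\epsilon$, with the expectation also taken over the design, in each of the following cases:*

1. *$q=p_{h_N}$ and $D\ge C\epsilon^{-C}$;*
2. *$q=q_W$ with $W\ge N^{1/d}$, and $D\ge C\epsilon^{-C}\log W$.*

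*Proof.* Let $L=L_\epsilon$ and $h=Ah_N$ with $A\ge1$. We have $Nh_N^d=n_{h_N}$ and $n_h\le n_{h_N}\le A^{2\nu}n_h$. For large $N$, $Lh\le1$ and the density bounds hold on $Q$.

The number of points in a cell is binomial with mean at least $cA^dn_h$. By Chebyshev's inequality, condition 1 of Definition 2 fails with probability at most $C(L/A)^d$. The expected number of points in $Q$ is at most $mn_h$, where $m=CL^dA^{d+2\nu}$. Hence condition 2 fails with probability at most $m/B$. If $\tau<h^\nu$, then $n_h=1$, and the expected number of pairs that violate condition 3 is at most $C(m+1)A^{d+2\nu}B^{-d}$.

We can therefore choose $A$, and then $B\ge A$, both at most $C\epsilon^{-C}$, so that the design is regular with probability at least $1-\epsilon$. Theorem 5 applies on this event. For any other design, $\mathbb E|V/\sigma^2-1|\le2$. ∎

### B. Arbitrary Measurements and Rough Kernels

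Optimization algorithms produce highly clustered designs. For $\nu<1$, which includes the exponential kernel, no assumption on the design is needed. The constants are also polynomial in the dimension.

**Theorem 7.** *Let $\nu<1$ and $q=q_W$. For every design, every $\tau\ge0$ and every $x$ with $\sigma\ge W^{-\nu}$,*

$$\mathbb P\big(V<c_\nu d^{-2}\sigma^2\big)\le\exp\Big(-\frac{c_\nu D}{d^5\log W}\Big).$$

*Proof.* Let $n(t)$ count the measurement points in the closed ball of radius $t$ around $x$. Let $h$ be the smallest $t\in[0,1]$ with $n(t)\ge1$ and $n(t)t^{2\nu}\ge\tau^2$, and put $h=1$ if there is none. Since $\sigma>0$, we have $h>0$.

The open ball of radius $h$ contains at most $\tau^2h^{-2\nu}$ measurement points. Hence $u=u_h(\cdot-x)$ is a test function with $\|\mathbf t(u)\|^2\le\|u_h\|^2+h^{-2\nu}$. By Theorem 1 and (5),

$$\sigma^2\ge c_\nu d^{-1-\nu}h^{2\nu}.\tag{7}$$

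If $h<1$, let $v$ average the measurements in the closed ball of radius $h$. If $h=1$, let $v=0$. In both cases,

$$\tau^2|v|^2\le h^{2\nu},\qquad|r_v(\omega)|\le\min\{2,h\langle\omega\rangle\}.$$

Since $\nu<1$, the one-dimensional marginal of $p$ gives $\int|1-e^{i\omega\cdot y}|^2p\le C_\nu|y|^{2\nu}$. By convexity, $\|\mathbf e(v)\|\le A$ with $A=C_\nu h^\nu$. In particular $W^{-\nu}\le\sigma\le A$, so $1/h\le C_\nu W$. It follows that

$$|r_v|^2\le4\min\{1,h\langle\omega\rangle\}^{2\nu}\le C_\nu h^{2\nu}\min\{\langle\omega\rangle,W\}^{2\nu}.$$

Apply Theorem 2 to $\mathbf e(v)/A$ with $\gamma=1/2$ and $\beta=C_\nu Z$. By Theorem 1 we may take $\alpha=\sigma/A$, and (7) gives $\alpha^2\ge c_\nu d^{-2}$. The claim follows from (6). ∎

If $\tau>0$, the test function $k(\cdot-x)$ shows that $\sigma^2\ge(1+N/\tau^2)^{-1}$ for every design. So $D$ of order $\log(2+N/\tau^2)$ is always enough. By the union bound, many evaluation points can be covered at once at the price of a factor logarithmic in their number.

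### C. Arbitrary Measurements and Any Smoothness

**Theorem 8.** *Let $q=q_W$, and let $x,x_1,\dots,x_N$ have mutual distances at least $1/W$. Then*

$$\mathbb E(V/\sigma^2-1)^2\le CN\log W/D.$$

*Proof.* It suffices to show

$$|r(\omega)|^2\le CN\sigma^2\min\{\langle\omega\rangle,W\}^{2\nu},\tag{8}$$

because then $\operatorname{Var}V\le\frac3{2D}\int|r|^4p^2/q\le CNZ\sigma^4/D$.

For the first bound in (8), we use an averaging argument known for exponential sums [23], [7]. The $N+1$ exponentials in $r$ span a translation-invariant space. Take an orthonormal basis of this space in $L^2(\mathcal B)$, where $\mathcal B$ is the ball of radius $\langle\omega\rangle/4$ around zero. The squared moduli of the basis functions have total integral $N+1$. Hence there is a $\xi\in\mathcal B$ such that

$$|f(\xi)|^2\le\frac{N+1}{\operatorname{vol}\mathcal B}\int_{\mathcal B}|f|^2$$

for every $f$ in the space. Take $f=r(\cdot+\omega-\xi)$. Within distance $\langle\omega\rangle/2$ of $\omega$ we have $p\ge c\langle\omega\rangle^{-2s}$, so $|r(\omega)|^2\le CN\sigma^2\langle\omega\rangle^{2\nu}$.

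For the second bound, write $r=\sum_{j=0}^Na_je^{i\omega\cdot x_j}$ with $x_0=x$. Let $u=\sum_ja_j\chi(W(\cdot-x_j))$, where $\chi$ is smooth, supported in $|y|<1/2$, and $\chi(0)=1$. The supports are disjoint, so $\|u\|_{H^n}^2\le C_nW^{2n-d}|a|^2$ for integers $n\ge0$. Interpolation gives $\|u\|\le CW^\nu|a|$. By (3), $|a|^2\le\sigma\|u\|$. Thus $|r|^2\le(N+1)|a|^2\le CN\sigma^2W^{2\nu}$. ∎

## V. Examples of Variance Starvation

The following three examples show that the change of distribution, the factor $\log W$ and the factor $N$ are all necessary.

### A. Standard Frequencies

**Theorem 9.** *Let $q=p$, and let the design be $(h,L_\epsilon,B)$-regular at $x$. If $D\le c\epsilon^Ch^{-2\nu}$, then $V\le\tau^2|w|^2+\epsilon\sigma^2$ with probability at least $1-2\epsilon$.*

*Proof.* Use Theorems 3 and 4 with $S=\{\langle\omega\rangle>\delta/h\}$. By (6), some frequency lies in $S$ with probability at most $CD(h/\delta)^{2\nu}\le\epsilon$. ∎

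Essentially only the contribution of the simulated noise survives. For the random designs of Theorem 6 with $\tau=0$, it follows that $V/\sigma^2\to0$ in probability whenever $D=o(N^{2\nu/d})$. For $\nu=5/2$ in the plane, the standard sampler therefore needs at least order $N^{5/2}$ basis functions, whereas Algorithm 1 needs a constant number.

### B. Grids of Unknown Spacing

**Theorem 10.** *Let $\tau=0$ and $0<\epsilon<1$. There is a $c>0$, depending on $\nu,d,\epsilon$, with the following property. For every unbiased RFE with $D\le c\log W$, there is a grid design with spacing at least $1/W$ and $\sigma\ge W^{-\nu}$ such that $\mathbb P(V\le\epsilon\sigma^2)\ge1-2\epsilon$.*

*Proof.* Let $L=L_{\epsilon/3}$, and let the design consist of the centers of the cells of $Q$. It is $(h,L,(2L)^d)$-regular. The test function $u_{h/2}(\cdot-x)$ gives $\sigma\ge ch^\nu$.

Apply Theorem 4 with $\epsilon/3$. By (6), there is a $\Lambda\ge2$, independent of $h$, such that the part of $\varphi$ on $\langle\omega\rangle>\Lambda/h$ has norm at most $\epsilon/3$. Hence $S_h=\{\delta/h<\langle\omega\rangle\le\Lambda/h\}$ satisfies the assumption of Theorem 3.

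The spacings $h_j=L^{-1}(\delta/\Lambda)^j$ give disjoint sets $S_{h_j}$. For small $c$, the condition $1\le D\le c\log W$ forces $W$ to be large. Then at least $J\ge c'\log W$ of these spacings satisfy $h_j\ge1/W$ and $\sigma\ge W^{-\nu}$, where $c'$ depends only on $\nu,d,\epsilon$. The frequencies meet at most $D$ of the corresponding sets. One of these sets is therefore met with probability at most $D/J\le\epsilon$. ∎

### C. Nearly Collinear Measurements

The last example shows that Theorem 7 fails as soon as $\nu\ge1$, whichever unbiased RFE is used.

**Theorem 11.** *Let $d\ge2$, $\nu\ge1$, $\tau\ge0$ and $0<\epsilon<1$. There is a $c>0$, depending only on these parameters, with the following property. Consider any unbiased RFE with*

$$D\le cN\quad\text{if }\tau=0,\qquad D\le cN^{1/(2\nu+1)}\quad\text{if }\tau>0.$$

*Then the unit ball contains a point $x$ and a design of at most $N$ points such that $\sigma\ge c$ and $\mathbb P(V\le\epsilon\sigma^2)\ge1-\epsilon$. If $\tau=0$, all these points have mutual distances at least $c/N$.*

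The idea is to let the design zigzag very slightly around a line. Each point then says little about the slope across the line, but an alternating sum of all measurements estimates this slope well. The remaining error of that estimate makes up almost all of the posterior variance at $x$. Its spectrum is a narrow comb, which a short RFE misses. Appendix B gives the proof.

## VI. Conclusions

We have determined how many Fourier basis functions pathwise conditioning needs to avoid variance starvation with Matérn kernels. The standard frequencies need polynomially many, even for random designs. Reweighted frequencies reduce this to a constant for well-spread designs, or to an unavoidable logarithm if the spacing is unknown. For arbitrary designs in $d\ge2$, a logarithmic number suffices exactly when $\nu<1$.

The guarantees concern the variance at given points and do not describe the law of the whole sample path. For $\nu\ge1$, two questions about arbitrary designs remain open: the case $d=1$, and the exact power of $N$ when the noise level is positive.

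## Appendix A: Localization of the Kriging Error

*Proof of (5).* By (4) we may take $h=1$. Let $n=d+\nu$, and let $J_n$ be the Bessel function of order $n$. We use the following classical formulas [24], [25]:

$$\hat u_1(\omega)=(2\pi)^{d/2}2^s\Gamma(s+1)\frac{J_n(|\omega|)}{|\omega|^n},\qquad\int_0^\infty J_n(t)^2\frac{dt}t=\frac1{2n},\qquad|J_n(t)|\le\frac{(t/2)^n}{\Gamma(n+1)}.$$

In polar coordinates,

$$\|u_1\|^2=\frac{2\cdot4^\nu\,\Gamma(\nu)s^2\,\Gamma(s)}{\Gamma(d/2)}\int_0^\infty J_n(t)^2(1+t^{-2})^s\frac{dt}t.$$

The prefactor is at most $C_\nu d^{2+\nu}$. The range $t^2\ge s$ contributes at most $e/(2n)$ to the integral. The range $t^2<s$ contributes at most

$$\frac{(1+s)^n}{d\,4^n\Gamma(n+1)^2}\le\frac{(3/n)^n}d\le\frac4d,$$

where we used $\Gamma(n+1)\ge(n/e)^n$ and $1+s\le3n/2$. ∎

*Proof of Theorem 4.* Let $n=\lceil2s\rceil$ and $a=4dn^2$, and let $L$ be a multiple of $a$. Let $v$ be the kriging weights that use only the measurements in $Q$, extended by zero, and put $\sigma_Q=\|\mathbf e(v)\|\ge\sigma$. Theorem 1 for this smaller design gives a test function $f=u_*/\sigma_Q$ with

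$$f(x)=\sigma_Q,\qquad\|f\|^2+\sum_{x_j\in Q}f(x_j)^2/\tau^2=1.\tag{9}$$

We will cut $f$ off to obtain a test function for the full design.

**Step 1: $f$ is small on $Q$.** Group the cells into cubic blocks of side $ah$. For a block $Q'$, let $\Delta(Q')$ be the uniform distance on $Q'$ from $f$ to the polynomials of degree less than $n$. We claim that

$$\sum_{Q'}\Delta(Q')^2\le Ch^{2\nu}.\tag{10}$$

Write $f=f_0+f_1$, where $f_0$ contains the frequencies $|\omega|\le1/h$. By the Bramble–Hilbert lemma [26], the squared distance of $f_0$ from these polynomials is at most $Ch^{2n-d}\|\nabla^nf_0\|_{L^2(Q')}^2$. These terms sum to at most $Ch^{2\nu}$, because $\|\nabla^nf_0\|_{L^2}\le Ch^{s-n}$.

For $f_1$ we use the Sobolev embedding in its summed form: the squared suprema of a function over the unit cubes of a grid sum to at most $C$ times its squared $H^s$ norm. This follows from Young's inequality, since the Bessel potential kernel of order $s>d/2$ is square integrable and decays exponentially. After scaling,

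$$\sum_{Q'}\sup_{Q'}|f_1|^2\le Ch^{-d}\int\langle h\omega\rangle^{2s}|\hat f_1|^2\le Ch^{2\nu}.$$

This proves (10).

In each cell, select a measurement point at which $|f|$ is smallest. By (9) and condition 1 of Definition 2, the squares of the selected values sum to at most $h^{2\nu}$. Markov's inequality for polynomials and the choice of $a$ show that a polynomial of degree less than $n$ is bounded on a block by twice its largest modulus at the selected points. Hence $\sup_{Q'}|f|$ is at most $3\Delta(Q')$ plus twice the largest selected value of $|f|$ in $Q'$. Squaring and summing gives

$$\|f\|_{L^2(Q)}\le Ch^s.\tag{11}$$

**Step 2: the cutoff barely increases the norm.** Fix a smooth $\chi$ supported in $Q_1=(-1,1)^d$, with $0\le\chi\le1$ and $\chi(0)=1$. Put

$$R=Lh,\qquad u=\chi\big((\cdot-x)/R\big)f,\qquad\psi(y)=R^{-\nu}f(x+Ry).$$

By (4) and (11), $\|u\|\le\|\chi\psi\|$ and $\|\psi\|_{L^2(Q_1)}\le CL^{-s}$. The seminorm obtained from $\|\cdot\|$ by replacing $\langle\omega\rangle$ with $|\omega|$ has the same value at $\psi$ and at $f$. This value is at most $\|f\|\le1$.

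Split $\psi=\psi_0+\psi_1$, where $\psi_0$ contains the frequencies $|\omega|\le A$ for some $A\ge1$. The inequality

$$|\langle\omega\rangle^s-\langle\xi\rangle^s|\le C\langle\omega-\xi\rangle^{|s-1|+1}\langle\xi\rangle^{s-1}$$

shows that the commutator of $\chi$ with the Fourier multiplier $\langle\omega\rangle^s$ is bounded from $H^{s-1}$ to $L^2$. Since $|\chi|\le1$,

$$\|\chi\psi_1\|\le(1+C/A)\|\psi_1\|\le\|f\|+C/A.$$

For the low frequencies, $\|\psi_1\|_{L^2}\le C$ gives

$$\|\chi\psi_0\|_{H^n}\le C\big(\|\psi_0\|_{L^2(Q_1)}+\|\nabla^n\psi_0\|_{L^2}\big)\le CA^n.$$

Since $n\ge2s$, the inner product of $\chi\psi$ and $\chi\psi_0$ in $H$ is at most $C\|\chi\psi\|_{L^2}\|\chi\psi_0\|_{H^n}$. Therefore

$$\|\chi\psi\|^2\le\|\chi\psi\|\,(\|f\|+C/A)+CL^{-s}A^n.$$

The choice $A=L^{s/(n+2)}$ yields $\|u\|\le\|f\|+\theta$ with $\theta=CL^{-s/(n+2)}$.

**Step 3: low frequencies.** The function $u$ vanishes outside $Q$, and it satisfies $|u|\le|f|$ and $u(x)=\sigma_Q$. It is thus a test function for the full design, with $\|\mathbf t(u)\|\le1+\theta$ by (9). Theorem 1 gives $\sigma_Q\le(1+\theta)\sigma$. For $\theta\le1$ it also gives

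$$\Big\|\frac{\mathbf e(v)}{\sigma_Q}-\frac{\mathbf e}\sigma\Big\|^2=2-\frac{2\sigma}{\sigma_Q}\le2\theta,\qquad\Big\|\mathbf t(u)-\frac{\mathbf e}\sigma\Big\|^2\le(1+\theta)^2+1-\frac{2\sigma_Q}\sigma\le3\theta.$$

By (11) and Plancherel's theorem,

$$\int_{\langle\omega\rangle\le\delta/h}|\varphi_u|^2p\le C(\delta/h)^{2s}\|u\|_{L^2}^2\le C\delta^{2s}.$$

Choose $L=L_\epsilon$ and $\delta$ such that $3\theta\le\epsilon^2/4$ and $C\delta^{2s}\le\epsilon^2/4$. This proves the first claim. It also shows that $(\varphi,z)=\mathbf e(v)/\sigma_Q$ is within $\epsilon$ of $\mathbf e/\sigma$.

**Step 4: the bound on $\varphi$.** We have $|\varphi|\le(1+\|v\|_1)/\sigma_Q$.

If $\tau\ge h^\nu$, condition 2 gives $\|v\|_1^2\le Bh^{-2\nu}\tau^2|v|^2\le Bh^{-2\nu}\sigma_Q^2$. The test function $u_h(\cdot-x)$ gives $1\le(C+B)h^{-2\nu}\sigma_Q^2$.

If $\tau<h^\nu$, apply (3) to the bump $u_{h/B}$, centered at $x$ or at a measurement point in $Q$. By condition 3, each of the numbers $1$ and $|v_j|$ is at most $C(B/h)^\nu\sigma_Q$. At most $B$ weights are nonzero.

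In both cases, $|\varphi|\le CB^{1+\nu}h^{-\nu}$. ∎

## Appendix B: Proof of the Lower Bound for Smooth Kernels

*Proof of Theorem 11.* We prove the statement with $C\sqrt\epsilon$ in place of $\epsilon$, for $\epsilon\le1/4$. The notation $(t,\eta)$ stands for the point $(t,\eta,0,\dots,0)$, and $\omega_1,\omega_2$ and $y_2$ now denote coordinates. We first fix a length $R$ and then let an integer $M$ tend to infinity. The constants $c,C$ do not depend on $\epsilon$, $R$ or $M$.

**Step 1: choice of $R$.** For $R\le1/4$ put

$$\theta(R)=R^{-2}\int\min\{1,R|\omega|\}^4p.$$

Then $R^{2\nu}\le CR^2\theta(R)$. The function $\theta$ is bounded if $\nu=1$, and it tends to zero with $R$ if $\nu>1$.

We need a function $U\in H$ with $U(y)=y_2$ for $|y|\le2R$. Fix a smooth, compactly supported $\chi$ that equals one on the unit ball. If $\nu>1$, take $U=y_2\chi(y)$. If $\nu=1$, take

$$U(y)=\frac1n\sum_{j=0}^{n-1}y_2\chi(2^jy),\qquad n=\lfloor\log_2(1/R)\rfloor.$$

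In the latter case,

$$|\hat U(\omega)|\le\frac Cn\sum_{j=0}^{n-1}2^{-j(d+1)}\langle2^{-j}\omega\rangle^{-d-2}\le\frac Cn\langle\omega\rangle^{-d-1}\min\{1,2^n/\langle\omega\rangle\},$$

so $\|U\|^2\le C/n$. In both cases, $\theta(R)\|U\|^2\to0$ as $R\to0$. Fix $R$ such that this product is at most $\epsilon^4$, and put $\mu=\epsilon/\|U\|$. Then

$$\mu\|U\|=\epsilon,\qquad\theta(R)\le\epsilon^2\mu^2.\tag{12}$$

**Step 2: a frequency comb.** Fix a nonzero smooth $\psi$ supported in $(0,1)$ with $0\le\psi\le1$. Define

$$h=R/M,\qquad a_j=(-1)^j\psi(j/M),\qquad T(t)=\sum_{j=0}^Ma_je^{ijt},\qquad r_0(\omega)=T(h\omega_1).$$

By Poisson summation, for every $n$,

$$|T(t)|\le C_nM\big\langle M\operatorname{dist}(t,\pi+2\pi\mathbb Z)\big\rangle^{-n}.\tag{13}$$

On $|t|\le\pi/2$, this is smaller than any power of $1/M$. Over a full period, $|T|$ has integral at most $C$, and $|T|^2$ has integral $2\pi\sum_ja_j^2$, which is of order $M$.

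Integrating $p$ and $|\omega_2|p$ over $\omega_2,\dots,\omega_d$ gives multiples of $\langle\omega_1\rangle^{-2\nu-1}$ and $\langle\omega_1\rangle^{-2\nu}$, respectively. Summing over the periods, we obtain for large $M$

$$cMh^{2\nu}\le E:=\int|r_0|^2p\le CMh^{2\nu},\qquad\int|r_0|p\le C_0h^{2\nu},\qquad\int|\omega_2r_0|p\le Ch^{2\nu-1},\tag{14}$$

where $C_0$ is a constant. For an integer $K$, let

$$S_M=\{\omega:\ |R\omega_1-m\pi M|\le K\text{ for some odd }m\text{ with }|m|\le K\}.$$

By (13), the tails of the peaks and the peaks with $|m|>K$ contribute at most $(C/K+o(1))E$ to $E$. We can thus fix $K$, depending on $\epsilon$, such that for large $M$

$$\int_{S_M^c}|r_0|^2p\le\epsilon^2E.\tag{15}$$

**Step 3: the design.** Let $f=\sum_ja_jk(\cdot-(jh,0))$. Then $\varphi_f=r_0$ and $\|f\|^2=\sum_ja_jf(jh,0)=E$. By (14), $|f|\le C_0h^{2\nu}$ and $|\partial_2f|\le Ch^{2\nu-1}$.

Put $A=\mu\sqrt E$ and $\bar\eta=C_0h^{2\nu}/A$. The number $\bar\eta$ is of order $h^\nu/(\mu\sqrt M)$. Since $\nu\ge1$, we have $\bar\eta=o(h)$. By the intermediate value theorem, there are $\eta_j\in[-\bar\eta,\bar\eta]$ with

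$$A\eta_j+f(jh,\eta_j)=0,\qquad j=0,\dots,M.\tag{16}$$

The design consists of the points $x_j=(jh,\eta_j)$, and the evaluation point is $x=(0,R)$.

The function $u=AU+f$ vanishes on the design. It satisfies $u(x)=AR(1+o(1))$ and, by (12), $\|u\|\le(1+\epsilon)\sqrt E$. For large $M$, Theorem 1 gives

$$\sigma^2\ge(1-3\epsilon)\mu^2R^2.\tag{17}$$

This holds for every $\tau$, however often the points are repeated.

**Step 4: a nearly optimal predictor.** By (16) and the bound on $\partial_2f$,

$$\sum_ja_j\eta_j=-\frac{E+O(M\bar\eta h^{2\nu-1})}A=-\frac EA(1+o(1)).$$

Define $\kappa$ by

$$R-\eta_0+\kappa\sum_ja_j\eta_j=0.\tag{18}$$

Then $\kappa\sqrt E=\mu R(1+o(1))$ and $\kappa\bar\eta\le CR/M$. Choose the weights $v_0=1$ and $v_j=-\kappa a_j$ for $j\ge1$. Since $a_0=0$, we have $r_v=\kappa r_0+r_1$, where

$$r_1(\omega)=e^{iR\omega_2}-e^{i\eta_0\omega_2}+\sum_j\zeta_je^{ijh\omega_1},\qquad\zeta_j=\kappa a_j(e^{i\eta_j\omega_2}-1).$$

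We show that $r_1$ is small. By (18), its first-order Taylor terms cancel, so $|r_1(\omega)|\le CR^2|\omega|^2$. The region $|\omega|\le1/R$ therefore contributes at most $CR^2\theta(R)$ to $\int|r_1|^2p$. The same bound holds for the first two terms of $r_1$ on $|\omega|>1/R$.

For the remaining sum, consider the shell $\rho\le|\omega|<2\rho$ with $\rho=2^m/R$ and $m\ge0$. For $|\omega_2|\le2\rho$ we have $|\zeta_j|\le C(R/M)\min\{\rho,1/\bar\eta\}$. Covering $[-2\rho,2\rho]$ by full periods and using Parseval's identity gives

$$\int_{-2\rho}^{2\rho}\Big|\sum_j\zeta_je^{ijh\omega_1}\Big|^2d\omega_1\le\Big(4\rho+\frac{2\pi}h\Big)\sum_j|\zeta_j|^2.$$

On the shell, $p\le C\rho^{-2\nu-d}$. Its contribution is therefore at most

$$C\rho^{2-2\nu}R^2\Big(\frac1M+2^{-m}\Big)\min\{1,(\rho\bar\eta)^{-2}\}.$$

Here $\rho^{2-2\nu}R^2\le R^{2\nu}$, and $\log(1/\bar\eta)=O(\log M)$. For large $M$, the sum over $m$ is thus at most $CR^{2\nu}$. With (12), we conclude that

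$$\int|r_1|^2p\le CR^2\theta(R)\le C\epsilon^2\mu^2R^2.\tag{19}$$

If $\tau>0$, measure each point $n$ times and divide each weight equally over the repetitions. The noise term of the predictor is then at most $\tau^2(1+\kappa^2M)/n$, and $\kappa^2M\le C\mu^2R^2h^{-2\nu}$. Taking $n=\lceil C'M^{2\nu}\rceil$, with $C'$ independent of $M$, makes the noise term at most $\epsilon\mu^2R^2$.

In both cases, $\|\mathbf e(v)\|^2\le(1+C\epsilon)\mu^2R^2$. Theorem 1 and (17) give $\|\mathbf e(v)-\mathbf e\|^2\le C\epsilon\sigma^2$. Together with (15) and (19), this shows that the exact kriging error satisfies

$$\int_{S_M^c}|r|^2p\le C\epsilon\sigma^2,\qquad\tau^2|w|^2\le C\epsilon\sigma^2.\tag{20}$$

**Step 5: choice of $M$.** A fixed frequency lies in $S_M$ for at most $(K+1)^2$ integers $M$. For any RFE, there is thus an $M\in[M_0,2M_0)$ such that some frequency lies in $S_M$ with probability at most $(K+1)^2D/M_0$.

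Take $M_0=\lfloor N/2\rfloor$ if $\tau=0$. If $\tau>0$, take the integer part of a sufficiently small multiple of $N^{1/(2\nu+1)}$. The design then has at most $N$ points.

If the constant in the theorem is small enough, $M_0$ is large enough for the preceding steps, and the probability of meeting $S_M$ is at most $\epsilon$. By (20) and Theorem 3, $V\le C\sqrt\epsilon\,\sigma^2$ with probability at least $1-C\sqrt\epsilon$. Finally, $\sigma\ge\mu R/2$ by (17), and the distinct points are at least $h\ge R/N$ apart. ∎
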